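# A Pointwise Limit Law for Translation Invariant Soft-Thresholding and Implications for Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-thresholding at an extreme value threshold shrinks every retained coefficient by about $\sqrt{2\log n}$ noise standard deviations. We ask whether the reconstructed signal can nevertheless be given ordinary error bars. We consider $n=2^J$ samples of a fixed signal in Gaussian white noise, and the translation invariant transform of a compactly supported orthonormal wavelet with exactly $m$ vanishing moments. At almost every point where the signal has a nonzero $m$-th derivative, the studentized estimation error is asymptotically standard normal along a set of $J$ of density one. No further smoothness and no bias correction are needed. The resulting intervals have length of order $n^{-m/(2m+1)}(\log n)^{-1/(4m+2)}$. In the same sense of convergence, no estimator attains a prescribed faster rate for all such signals, and the exceptional sample sizes cannot be removed. For the Haar wavelet we also determine the required redundancy. With $o(\sqrt{\log n})$ shifts the coverage tends to zero, whereas suitably placed shifts give the limit law once their number exceeds $\sqrt{\log n}$ in order. None of the limits is claimed to be uniform in the signal.

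## 1 Introduction

Let $f\colon\mathbb R\to\mathbb R$ be a 1-periodic Borel function, and suppose that we observe

$$V_n(k)=u_n(k)+\epsilon_n(k),\qquad u_n(k)=f(k/n),\qquad k\in\mathbb Z_n,\quad n=2^J. \tag{1.1}$$

The errors $\epsilon_n(k)$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known. Our concern is the distribution of the error that wavelet denoising makes at a point $y\in[0,1)$.

### 1.1 Translation Invariant Soft-Thresholding

Let $\psi_{j,t}$, for $1\le j\le J$ and $t\in\mathbb Z_n$, be the unit norm discrete wavelet at scale $2^j$ and location $t$. Throughout, it comes from a compactly supported orthonormal wavelet with exactly $m\ge1$ vanishing moments (see Section 2.1). Write $Y(j,t)=\langle\psi_{j,t},V_n\rangle$ and $S(x,T)=\operatorname{sign}(x)(|x|-T)_+$. The translation invariant estimator of Coifman and Donoho [7] is

$$\hat u_n=\bar V_n\mathbf 1+\sum_{j=1}^J2^{-j}\sum_{t\in\mathbb Z_n}S(Y(j,t),T_n)\,\psi_{j,t}, \tag{1.2}$$

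where $\bar V_n$ is the sample mean.

Haltmeier and Munk [11] choose $T_n$ from the extreme value behaviour of the noise coefficients. At a fixed significance level this gives $T_n\sim\sigma\sqrt{2\log n}$. They obtain confidence regions consisting of all signals whose coefficients lie within $T_n$ of $Y$. These regions are asymptotically sharp for the frames they call asymptotically stable. That class includes cycle spinning with a fixed number of shifts, but not the translation invariant frame.

Such a region says little about a single value of the signal. It contains $V_n\pm T_ne_k$ for every standard basis vector $e_k$, so its range at any sample point has length at least $2T_n$. This leads to the question studied here.

> Can the reconstruction itself, computed with the extreme value threshold, be the centre of asymptotically exact confidence intervals?

The simplest candidate ignores the bias and takes the standard error from the delta method. With $k=\lfloor ny\rfloor$, put

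$$\hat s_n(y)=\sigma\,\|\nabla_V\,\hat u_n(k)\|,\qquad Z_n(y)=\frac{\hat u_n(k)-f(y)}{\hat s_n(y)}.$$

Fix $\alpha\in(0,1)$, let $z$ be the $(1-\alpha/2)$-quantile of $N(0,1)$, and define

$$I_n(y)=\bigl[\hat u_n(k)-z\hat s_n(y),\ \hat u_n(k)+z\hat s_n(y)\bigr].$$

The gradient is explicit; see (2.5). Since $T_n/\sigma\to\infty$, one expects these intervals to miss $f(y)$. We show that they do so for the Haar basis, but not for the estimator (1.2).

### 1.2 Error Bars after Synthesis: Main Results

**Definition 1.1 (Regular points).** A point $y\in[0,1)$ is *regular* if

$$f(x)=p(x)+o(|x-y|^m)\qquad\text{as }x\to y \tag{1.3}$$

for a polynomial $p$ of degree exactly $m$. We then write $f^{(m)}(y)=p^{(m)}\ne0$. The set of regular points is denoted by $\mathcal R$.

For the Haar wavelet, regularity means only that $f'(y)$ exists and is nonzero. Nothing is assumed at other points. The set $\mathcal R$, and the similar sets below, are Lebesgue measurable by the projection theorem. If $\mathcal R$ has positive measure $|\mathcal R|$, we define the covered proportion

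$$\Gamma_n=\frac{|\{y\in\mathcal R: f(y)\in I_n(y)\}|}{|\mathcal R|}.$$

A set $\mathcal J\subset\mathbb N$ has *density one* if $|\mathcal J\cap[1,X]|/X\to1$, and *upper density one* if the limit superior equals one. Finally, put

$$\rho_n=n^{-m/(2m+1)}(\log n)^{-1/(4m+2)}.$$

**Theorem 1.2 (Limit law for the reconstruction).** Assume that $|\mathcal R|>0$ and $T_n/\sqrt{\log n}\to c\in(0,\infty)$. Then the estimator (1.2) has the following properties.

(a) **Distribution.** For almost every $y\in\mathcal R$ there is a set of $J$ of density one along which $Z_n(y)\to N(0,1)$ in distribution and, with probability tending to one,

$$C^{-1}\le\frac{\hat s_n(y)}{|f^{(m)}(y)|^{1/(2m+1)}\rho_n}\le C.$$

Here $C$ depends only on $c$, $\sigma$ and the wavelet.

(b) **Coverage.** Along a set of $J$ of density one, $\Gamma_n\to1-\alpha$ in probability.

(c) **All sample sizes.** Suppose in addition that the remainder in (1.3) is $o\bigl(|x-y|^m/\sqrt{\log(1/|x-y|)}\bigr)$ for almost every $y\in\mathcal R$, and that the level sets of $f^{(m)}$ in $\mathcal R$ have measure zero. Then (b) holds along all $J$.

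*Proof.* See Section 3.3. ∎

For the Haar wavelet, parts (a) and (b) apply to every function of bounded variation whose derivative is not zero almost everywhere. The rate $\rho_n$ is smaller, by the factor $\sqrt{\log n}$, than the familiar thresholding rate $(\log n/n)^{m/(2m+1)}$.

The next theorem shows that $\rho_n$ is the correct rate, including its logarithmic factor. Let $\mathcal F_m$ be the set of functions in the periodic Sobolev space $H^m$ with $f^{(m)}\ne0$ almost everywhere. For these functions almost every point is regular.

**Theorem 1.3 (Lower bound for all estimators).** Let $\tilde f_n(y)$ be any jointly measurable functions of $V_n$ and $y$, let $r_n>0$, and put

$$\pi_J(f)=\int_0^1\mathbf P_f\{|\tilde f_n(y)-f(y)|\le r_n\}\,dy.$$

(a) If $r_n=o(\rho_n)$, then there is $f\in\mathcal F_m$ with $\pi_J(f)\to0$ along a set of upper density one.

(b) If $r_n=o(n^{-m/(2m+1)})$, then there is $f\in\mathcal F_m$ with $\pi_J(f)\to0$ along an infinite set.

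*Proof.* See Section 4.1. ∎

**Corollary 1.4 (Sharpness of Theorem 1.2).** Assume that $T_n/\sqrt{\log n}\to c\in(0,\infty]$ and $\log T_n=o(\log n)$. Then there is $f\in\mathcal F_m$ for which $\Gamma_n\to0$ in probability along an infinite set of $J$. If $c=\infty$, this set can be chosen of upper density one.

*Proof.* See Section 4.2. ∎

The order $\sqrt{\log n}$ thus plays two roles. Thresholds of smaller order do not remove all the noise, because the frame contains $n-1$ orthonormal vectors. Subpolynomial thresholds of larger order lose the coverage in Theorem 1.2(b).

Our last result concerns cycle spinning over a set $A_n\subset\mathbb Z_n$ of $M_n$ shifts. That estimator is defined in (2.4), and $\hat s_n$, $Z_n$, $I_n$ and $\Gamma_n$ are formed from it as above.

**Theorem 1.5 (Required number of shifts).** Consider the Haar wavelet under the assumptions of Theorem 1.2.

(a) Let $M_n\le n$ be odd with $M_n/\sqrt{\log n}\to\infty$, and let $A_n=\{\lfloor an/M_n\rfloor:0\le a<M_n\}$. Then all assertions of Theorem 1.2 hold.

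(b) Let $A_n$ be arbitrary with $M_n=o(\sqrt{\log n})$, or let $A_n=\{0,\dots,M_n-1\}$ with $M_n=o(n^{2/3}(\log n)^{1/3})$. Then $\Gamma_n\to0$ in probability along all $J$.

*Proof.* See Section 5. ∎

Part (b) covers the Haar basis and the asymptotically stable Haar cycle spinning frames of [11]. Their confidence regions for the coefficients are sharp, yet their pointwise intervals have asymptotic coverage zero.

We are not aware of an earlier limit law for (1.2). Its smoothness is studied in [2, 11], and its mean square error is compared with that of basis thresholding in [4, 7, 12]. Existing wavelet confidence statements are of other kinds:

- Picard and Tribouley [16] correct the bias of a thresholding estimator, under an additional condition on the coefficients of the signal.
- Giné and Nickl [10] use undersmoothed linear estimators, under a self-similarity condition.
- Genovese and Wasserman [9] construct $L^2$-balls around thresholding estimators.

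Those works seek uniformity over classes of signals. Our statements concern each fixed signal, so they are compatible with the impossibility results of Low [14].

Several of our ingredients are known. Linear truncation of the translation invariant transform is smoothing with an autocorrelation kernel [7, 17]. The analogy between thresholding and local bandwidth selection is developed in [13]. Using a higher order kernel at a bandwidth chosen for a lower order underlies robust bias correction [5], where additional smoothness is assumed. We replace that assumption by a square function estimate in the tradition of Marcinkiewicz, Stein–Zygmund and Dorronsoro [8, 18, 19]. Superefficiency at fixed signals is studied in [3]. Lower bounds at a single signal, obtained by spreading a prior over many scales, appear in [1].

### 1.3 Outline

Section 2 fixes the notation and explains the mechanism. Section 3 shows that the estimator is locally linear and proves Theorem 1.2. Section 4 contains the lower bounds, and Section 5 treats Haar cycle spinning. Two auxiliary lemmas are proved in the appendix.

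## 2 Thresholding in Shifted Wavelet Bases

### 2.1 Discrete Wavelets

Let $H$ and $G$ be the low-pass and high-pass transfer functions of a real, compactly supported orthonormal multiresolution analysis [15, Chapter 7]. They are trigonometric polynomials with $H(0)=1$ and $|H|^2+|G|^2=1$, and $G$ has a zero of exact order $m$ at the origin. The scaling function $\phi$, with $\hat\phi(\zeta)=\prod_{i\ge1}H(2^{-i}\zeta)$, has unit $L^2$-norm.

The discrete scaling sequences and wavelets on $\mathbb Z$ are given by the Fourier series

$$\hat\phi_j(\xi)=2^{j/2}\prod_{i=0}^{j-1}H(2^i\xi),\qquad \hat\psi_j(\xi)=2^{1/2}G(2^{j-1}\xi)\,\hat\phi_{j-1}(\xi). \tag{2.1}$$

Thus $j$ increases from fine to coarse scales. Both sequences have unit norm. We fix a power of two $L$ such that both are supported in $[0,L2^j)$ for all $j$. Expanding (2.1) at the origin gives a constant $\nu\ne0$ with

$$\sum_l l^a\psi_j(l)=0\quad(0\le a<m),\qquad \sum_l l^m\psi_j(l)=m!\,\nu\,2^{j(m+1/2)}. \tag{2.2}$$

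Let $\phi_{j,t}$ and $\psi_{j,t}$ be the $n$-periodizations of $\phi_j(\cdot-t)$ and $\psi_j(\cdot-t)$. For every shift $a$ and every $j\le J$, the vectors

$$\phi_{j,t}\quad(t\equiv a \bmod 2^j),\qquad \psi_{i,t}\quad(i\le j,\ t\equiv a\bmod 2^i) \tag{2.3}$$

form an orthonormal basis of $\mathbb R^n$. Moreover $\phi_{J,t}=n^{-1/2}\mathbf 1$.

### 2.2 Thresholding Estimation

For a set $A\subset\mathbb Z_n$ of $M$ shifts, put $\mu(j,t)=|\{a\in A:a\equiv t\bmod2^j\}|/M$. The average of the $M$ shifted basis estimators is

$$\hat u_n=\bar V_n\mathbf 1+\sum_{j,t}\mu(j,t)\,S(Y(j,t),T_n)\,\psi_{j,t}. \tag{2.4}$$

For $A=\mathbb Z_n$ this is (1.2). Almost surely,

$$\nabla_V\,\hat u_n(k)=\frac{\mathbf 1}{n}+\sum_{j,t}\mu(j,t)\,1_{\{|Y(j,t)|>T_n\}}\,\psi_{j,t}(k)\,\psi_{j,t}. \tag{2.5}$$

From now on, either $A=\mathbb Z_n$ or the wavelet is Haar's. In both cases

$$\sum_t\mu(j,t)|\psi_{j,t}(k)|\le\sqrt L\,2^{-j/2}, \tag{2.6}$$

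and the same holds for $\phi_{j,t}$. In the first case this is the Cauchy–Schwarz inequality. In the second case the sum equals $2^{-j/2}$.

We use two further quantities:

$$w_j(k)=\sum_t\mu(j,t)\psi_{j,t}(k),\qquad K_{j,k}=\sum_t\mu(j,t)\phi_{j,t}(k)\,\phi_{j,t}.$$

Averaging the expansions of $e_k$ in the bases (2.3) gives

$$K_{j,k}=e_k-\sum_{i\le j}\sum_t\mu(i,t)\psi_{i,t}(k)\psi_{i,t}=\frac{\mathbf 1}{n}+\sum_{i>j}\sum_t\mu(i,t)\psi_{i,t}(k)\psi_{i,t}. \tag{2.7}$$

The entries of $K_{j,k}$ sum to one and vanish at distance $L2^j$ or more from $k$. Together with (2.6) and the Cauchy–Schwarz inequality, this yields

$$(2L)^{-1/2}2^{-j/2}\le\|K_{j,k}\|\le\sqrt L\,2^{-j/2},\qquad\|K_{j,k}\|_1\le2L. \tag{2.8}$$

**Lemma 2.1 (Effect of using all shifts).** If $A=\mathbb Z_n$, then $w_j=0$. If also $2L2^j<n$, then $\langle K_{j,k},v\rangle=v(k)$ for every $v$ that agrees with a polynomial of degree at most $m$ on $(k-L2^j,k+L2^j)$.

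*Proof.* We have $w_j(k)=2^{-j}\sum_l\psi_j(l)=0$. The sequence $K_{j,k}(k+\cdot)$ is the periodization of the sequence with Fourier series

$$2^{-j}|\hat\phi_j(\xi)|^2=\prod_{i=0}^{j-1}\bigl(1-|G(2^i\xi)|^2\bigr)=1+O(\xi^{2m}).$$

Its moments of orders $1,\dots,2m-1$ therefore vanish, and $m\le 2m-1$. ∎

### 2.3 Rationale Behind the Limit Law

Near a regular point, the retained coefficients of one scale all have the same sign. Soft-thresholding subtracts a constant from them, and synthesis annihilates this constant because $w_j=0$.

What remains is a kernel estimator with some bandwidth $h$. Its bias, in units of its standard deviation, is at most of order $T_n\beta(y,Lh)$, where

$$\beta(y,h)=h^{-m}\inf_{\deg p\le m}\ \sup_{|x-y|\le h}|f(x)-p(x)|.$$

Differentiability at $y$ gives only $\beta(y,h)\to0$, which does not compensate for the growth of $T_n$. At almost every point of differentiability, however, the numbers $\beta(y,2^{-i})$ are square summable. Hence $\beta(y,2^{-i})=o(i^{-1/2})$ for most $i$. This is exactly the decay required by a threshold of order $\sqrt{\log n}$.

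## 3 Distribution of the Reconstruction Error

### 3.1 Local Linearization

In this subsection we assume only that $\liminf T_n/\sqrt{\log n}>0$ and $\log T_n=o(\log n)$.

Fix a regular point $y$, and write $k=\lfloor ny\rfloor$ and $h_j=2^j/n$. Call a pair $(j,t)$ *relevant* if $t$ has a representative in $(k-L2^j,k]$. Only relevant pairs contribute to $\hat u_n(k)$ and to its gradient.

**Lemma 3.1 (Local noise).** The maximum of $|\langle\psi_{j,t},\epsilon_n\rangle|$ over all relevant pairs has expectation $o(\sqrt{\log n})$.

*Proof.* See Section A.1. ∎

Let $\kappa$ be the sign of $\nu f^{(m)}(y)$, and define the real number $\lambda_n=\lambda_n(y)$ by

$$2^{\lambda_n(m+1/2)}=\frac{T_n\,n^m}{|\nu f^{(m)}(y)|}. \tag{3.1}$$

This is the scale at which the coefficients of the signal cross the threshold. Note that $\lambda_n/J\to2m/(2m+1)$.

**Proposition 3.2 (Local linearization).** The following assertions hold with probability tending to one.

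(a) All relevant pairs with $i\le\lambda_n-1$ satisfy $|Y(i,t)|<T_n$. Consequently $\hat s_n(y)\le C\sigma2^{-\lambda_n/2}$, where $C$ depends only on $L$.

(b) Let $J$ run through a set on which $\operatorname{dist}(\lambda_n,\mathbb Z)\ge\delta>0$, and put $j=\lfloor\lambda_n\rfloor$. Then

$$\hat u_n(k)=\langle K_{j,k},V_n\rangle-\kappa T_n\sum_{i>j}w_i(k)+O(T_nn^{-1/2}),$$

$$\|\nabla_V\,\hat u_n(k)-K_{j,k}\|=O(n^{-1/2}).$$

The implied constants are deterministic and may depend on $f$, $y$, $\delta$ and the wavelet.

*Proof.* Put

$$b_i=|\nu f^{(m)}(y)|\,2^{i/2}h_i^m=T_n2^{(i-\lambda_n)(m+1/2)}.$$

For a relevant pair, $\langle\psi_{i,t},u_n\rangle=\sum_l\psi_i(l)f((t+l)/n)$ involves only points within $Lh_i$ of $y$. We insert (1.3) and use (2.2) together with $\|\psi_i\|_1\le\sqrt L\,2^{i/2}$. For every $\eta>0$ this gives an $h_*>0$, independent of $n$, such that

$$|\langle\psi_{i,t},u_n\rangle-\kappa b_i|\le\eta b_i\qquad\text{for all relevant pairs with }h_i\le h_*.$$

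Given $\delta\in(0,1]$, choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)<2^\delta$. By Lemma 3.1, with probability tending to one all relevant noise coefficients are at most $\eta T_n$ in magnitude. On this event, for large $n$, the relevant pairs satisfy

$$|Y(i,t)|\le(1+\eta)2^{-\delta}T_n+\eta T_n<T_n\qquad\text{if }i\le\lambda_n-\delta,$$

$$\kappa Y(i,t)\ge(1-\eta)2^{\delta}T_n-\eta T_n>T_n\qquad\text{if }i\ge\lambda_n+\delta\text{ and }h_i\le h_*.$$

The first inequality with $\delta=1$, combined with (2.5) and (2.6), proves (a).

In the situation of (b), the scales $i\le j$ contribute nothing to $\hat u_n(k)$. At the scales $i>j$ with $h_i\le h_*$ we have $S(Y,T_n)=Y-\kappa T_n$, and the indicator in (2.5) equals one. At the remaining scales, $S(Y,T_n)$ differs from $Y-\kappa T_n$ by at most $2T_n$. Since $\sum_{h_i>h_*}2^{-i/2}=O(n^{-1/2})$, both claims follow from (2.6) and (2.7). ∎

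### 3.2 Bias Estimates

From now on in this section, $T_n/\sqrt{\log n}\to c\in(0,\infty)$. Put $j=j_n(y)=\lfloor\lambda_n(y)\rfloor$, and define

$$N_n(y)=\frac{\langle K_{j,k},\epsilon_n\rangle}{\sigma\|K_{j,k}\|},\qquad B_n(y)=\frac{\langle K_{j,k},u_n\rangle-f(y)-\kappa T_n\sum_{i>j}w_i(k)}{\sigma\|K_{j,k}\|}.$$

The variable $N_n(y)$ is exactly standard normal. We measure the quality of the linearization by

$$d_J(y)=\mathbf E\min\Bigl\{1,\ |Z_n(y)-N_n(y)|+\Bigl|\frac{\hat s_n(y)}{\sigma\|K_{j,k}\|}-1\Bigr|\Bigr\}.$$

For the finitely many $J$ with $j\notin\{1,\dots,J\}$, we set $N_n(y)=0$ and $d_J(y)=1$.

By (2.8), $T_nn^{-1/2}/\|K_{j,k}\|=O(T_nh_j^{1/2})\to0$. Proposition 3.2(b) therefore shows that

$$d_J(y)\to0\ \text{ along every set of $J$ on which }\ \inf\operatorname{dist}(\lambda_n,\mathbb Z)>0\ \text{ and }\ B_n(y)\to0. \tag{3.2}$$

Now let $A=\mathbb Z_n$. Subtracting a polynomial from $f$ and using Lemma 2.1 and (2.8), we get for large $n$

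$$|\langle K_{j,k},u_n\rangle-u_n(k)|\le(2L+1)(Lh_j)^m\beta(y,Lh_j).$$

Further, $u_n(k)-f(y)=O(1/n)$, and (3.1) gives $2^{j/2}h_j^m\le T_n/|\nu f^{(m)}(y)|$. Hence

$$|B_n(y)|\le C(y)\,T_n\,\beta(y,Lh_j)+o(1). \tag{3.3}$$

The right-hand side is controlled by the following version of a classical fact.

**Lemma 3.3 (Square summability).** For almost every $y\in\mathcal R$ there is $i_0$ with $\sum_{i\ge i_0}\beta(y,2^{-i})^2<\infty$.

*Proof.* See Section A.2. ∎

### 3.3 Proof of Theorem 1.2

The assumption $A=\mathbb Z_n$ enters the following argument only through (3.3).

Fix $y$ as in Lemma 3.3. Taking logarithms in (3.1) gives

$$(2m+1)\lambda_n=2mJ+\log_2J+c(y)+o(1) \tag{3.4}$$

for a constant $c(y)$. We draw two conclusions from this.

First, $J-j_n=(J-\log_2J)/(2m+1)+O(1)$, so this sequence takes each value a bounded number of times. By Lemma 3.3, the numbers $\beta(y,Lh_{j_n})^2$ are summable over $J\ge J_0$ for some $J_0$. Kronecker's lemma yields

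$$\frac1X\sum_{J=J_0}^XJ\,\beta(y,Lh_{j_n})^2\to0\qquad\text{as }X\to\infty.$$

A nonnegative sequence whose averages tend to zero converges to zero along a set of density one. Since $T_n^2=O(J)$, the bound (3.3) shows that $B_n(y)\to0$ along such a set.

Second, suppose that $\operatorname{dist}(\lambda_n,\mathbb Z)<\delta$ and $J$ is large. By (3.4), $\log_2J+c(y)$ then lies within $(2m+2)\delta$ of an integer. For small $\delta$, the number of such $J\le X$ is $O(\delta X+\log X)$.

Together with (3.2), these two facts give $\limsup_X X^{-1}\sum_{J\le X}d_J(y)=O(\delta)$. Since $\delta$ is arbitrary,

$$\frac1X\sum_{J\le X}d_J(y)\to0\qquad\text{for almost every }y\in\mathcal R. \tag{3.5}$$

*(a)* By (3.5), $d_J(y)\to0$ along a set of density one. This gives the normal limit. The bounds on $\hat s_n(y)$ follow from (2.8) and (3.1).

*(b)* By dominated convergence we may integrate (3.5) over $\mathcal R$. Hence $\int_{\mathcal R}d_J(y)\,dy\to0$ along a set of density one. For every $\eta\in(0,1)$,

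$$\mathbf P\bigl\{1_{\{|Z_n(y)|\le z\}}\ne1_{\{|N_n(y)|\le z\}}\bigr\}\le d_J(y)/\eta+2\eta.$$

Along that set we therefore have $\mathbf E|\Gamma_n-\Gamma_n'|\to0$, where $\Gamma_n'$ is the proportion of $y\in\mathcal R$ with $|N_n(y)|\le z$.

For distinct $y,y'\in\mathcal R$, the two kernels have disjoint supports once $n$ is large. Then $N_n(y)$ and $N_n(y')$ are independent standard normal variables. Dominated convergence gives $\mathbf E\Gamma_n'\to1-\alpha$ and $\operatorname{Var}\Gamma_n'\to0$, which proves (b).

*(c)* Here $\beta(y,h)=o(1/\sqrt{\log(1/h)})$ for almost every $y\in\mathcal R$. So (3.3) gives $B_n(y)\to0$ along all $J$. By (3.2), for every $\delta>0$,

$$\limsup_J\int_{\mathcal R}d_J(y)\,dy\le\sup_n\,\bigl|\{y\in\mathcal R:\operatorname{dist}(\lambda_n(y),\mathbb Z)<\delta\}\bigr|.$$

By (3.1), the image of Lebesgue measure on $\mathcal R$ under $\lambda_n \bmod 1$ is a rotation of one fixed measure on the circle. That measure has no atoms, by the assumption on the level sets. The right-hand side thus tends to zero with $\delta$, and the proof of (b) applies along all $J$. ∎

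## 4 Optimality of the Rate and of the Threshold

### 4.1 Proof of Theorem 1.3

Let $(\delta_i)_{i\ge0}$ be a square summable sequence in $[0,1]$ with $\delta_0=1$, and put $a_i=\delta_i2^{-i(m+1/2)}$. We draw the signal at random:

$$f(x)=\sum_{i\ge0}a_i\sum_{2^i\le\omega<2^{i+1}}\bigl(\xi_\omega\cos2\pi\omega x+\xi'_\omega\sin2\pi\omega x\bigr).$$

The $\xi_\omega$ and $\xi_\omega'$ are independent standard normal variables, independent of the noise. Since $\mathbf E\|f^{(m)}\|_2^2\le C\sum_i\delta_i^2$, we have $f\in H^m$ almost surely. Conditioning on all coefficients except $\xi_1,\xi_1'$ and applying Fubini's theorem shows that $f^{(m)}\ne0$ almost everywhere. Thus $f\in\mathcal F_m$ almost surely.

Let $J\ge5$ and $\delta\in(0,1]$ satisfy $\delta^2n>1$. Let $i=i(J,\delta)$ be the least integer with $2^{i(2m+1)}\ge\delta^2n$, so that $1\le i\le J-2$. We claim that

$$\mathbf E\,\pi_J(f)\le C\,r_n\,n^{m/(2m+1)}\,\delta^{-1/(2m+1)}\qquad\text{whenever }\delta_i=\delta, \tag{4.1}$$

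where $C$ depends only on $m$ and $\sigma$.

To see this, condition on $V_n$ and on all coefficients outside the $i$-th block. The frequencies in this block are below $n/2$, so the sampled sines and cosines are orthogonal with squared norm $n/2$. The coefficients of the block are therefore conditionally independent and normal, with variance

$$v=\Bigl(1+\frac{na_i^2}{2\sigma^2}\Bigr)^{-1}\ge\Bigl(1+\frac1{2\sigma^2}\Bigr)^{-1}.$$

Consequently $f(y)$ is conditionally normal with standard deviation

$$(2^ia_i^2v)^{1/2}=\sqrt v\,\delta\,2^{-im}\ge\sqrt v\,2^{-m}\delta^{1/(2m+1)}n^{-m/(2m+1)}.$$

The value $\tilde f_n(y)$ is fixed by the conditioning. Bounding the normal density proves (4.1).

*(a)* For $l\ge2m+3$, choose integers $q_l$ so large that

$$q_{l+1}\ge lq_l,\qquad 2^{q_l}>l^3q_l,\qquad r_n\le l^{-3}\rho_n\quad\text{for all }J\ge q_l.$$

Put $\delta_i^2=1/(l^3q_l)$ for $q_l<i\le lq_l$, and $\delta_i=0$ for all other $i\ge1$. This sequence is square summable.

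Let $\mathcal J_l$ be the set of integers in $[(2m+2)q_l,\,lq_l]$. For $J\in\math{J}_l$ and $\delta^2=1/(l^3q_l)$ we have $q_l<i(J,\delta)\le lq_l$ and $\delta^2\ge1/(l^3J)$. So (4.1) gives

$$\mathbf E\,\pi_J(f)\le C\,l\,r_n/\rho_n\le C\,l^{-2}.$$

Let $\bar\pi_l(f)$ be the average of $\pi_J(f)$ over $\mathcal J_l$. Then $\sum_l\bar\pi_l(f)<\infty$ almost surely, and we fix $f\in\mathcal F_m$ with this property. By Markov's inequality, the $J\in\mathcal J_l$ with $\pi_J(f)\le\bar\pi_l(f)^{1/2}$ make up a proportion of $[1,lq_l]$ that tends to one. Their union over $l$ is the required set.

*(b)* Choose $J_l$ increasing so fast that the integers $i_l=i(J_l,1/l)$ are defined and distinct, and that $r_nn^{m/(2m+1)}\le l^{-3}$ for $n=2^{J_l}$. Put $\delta_{i_l}=1/l$, and $\delta_i=0$ for all other $i\ge1$. Then (4.1) gives $\sum_l\mathbf E\,\pi_{J_l}(f)<\infty$. Hence $\pi_{J_l}(f)\to0$ almost surely. ∎

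### 4.2 Proof of Corollary 1.4

Put $\ell_n=(T_nn^m)^{-1/(2m+1)}$. Then $\ell_n=o(n^{-m/(2m+1)})$, and $\ell_n=o(\rho_n)$ if $c=\infty$. Choose $r_n$ with $r_n/\ell_n\to\infty$ that still satisfies the respective bound.

Apply Theorem 1.3 to $\tilde f_n(y)=\hat u_n(\lfloor ny\rfloor)$. For the resulting signal $f$,

$$\mathbf E\,\Gamma_n\le\pi_J(f)+\int_0^1\mathbf P\{z\hat s_n(y)>r_n\}\,dy.$$

By Proposition 3.2(a) and (3.1), the integrand tends to zero at every regular point. The claim follows by dominated convergence. ∎

## 5 Haar Cycle Spinning with Few Shifts

We now prove Theorem 1.5. Here $m=1$, and we write $A=A_n$ and $M=M_n$.

### 5.1 Equispaced Shifts of Odd Order

It suffices to verify (3.3). We use the fact that odd oversampling is compatible with all dyadic scales at once, which is also the basis of [6].

Since $M$ is odd, $(a,b)\mapsto a2^{J-i}+Mb$ is a bijection from $\{0,\dots,M-1\}\times\mathbb Z$ onto $\mathbb Z$. Moreover,

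$$\lfloor an/M\rfloor+2^ib=\lfloor2^i(a2^{J-i}+Mb)/M\rfloor.$$

It follows that

$$M\mu(i,t)=|\{l\in\mathbb Z:\lfloor2^il/M\rfloor=t\}|.$$

Any $2^{i-1}$ consecutive values of $t$ therefore carry total weight $(M\pm1)/(2M)$. As a function of $t$, the value $\psi_{i,t}(k)$ equals $2^{-i/2}$ on one such block, equals $-2^{-i/2}$ on another, and is zero elsewhere. Hence

$$|w_i(k)|\le2^{-i/2}/M. \tag{5.1}$$

By (2.8) and (5.1), the term $T_n\sum_{i>j}w_i(k)$ contributes $O(T_n/M)$ to $B_n(y)$.

Next, let $p$ be an affine function attaining the infimum in $\beta(y,Lh_j)$, and let $v$ agree with its samples on $(k-L2^j,k+L2^j)$. Both $p$ and the tangent of $f$ at $y$ approximate $f$ within $o(h_j)$ on $[y-Lh_j,y+Lh_j]$. The slope $p'$ thus stays bounded. By (2.2), $\langle\psi_{i,t},v\rangle=\nu p'2^{i/2}h_i$ for all relevant pairs with $i\le j$. So (2.7) and (5.1) give

$$|v(k)-\langle K_{j,k},v\rangle|\le|\nu p'|\sum_{i\le j}2^{i/2}h_i\,|w_i(k)|=O(h_j/M).$$

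Since $2^{j/2}h_j=O(T_n)$, this also contributes $O(T_n/M)$ to $B_n(y)$. The difference $f-p$ is estimated by (2.8), as in Section 3.2. As $T_n/M\to0$, we obtain (3.3), and Section 3.3 proves Theorem 1.5(a). ∎

### 5.2 Too Few Shifts and Consecutive Shifts

Let $\mathcal R_l$ be the set of $y\in\mathcal R$ such that

$$|x-y|/l\le|f(x)-f(y)|\le l\,|x-y|\qquad\text{whenever }|x-y|\le1/l.$$

These sets increase to $\mathcal R$. It is therefore enough to show, for fixed $l$, that the covered part of $\mathcal R_l$ has measure tending to zero in probability. Constants below may depend on $l$.

Call $y$ *good* if the event in Proposition 3.2(a) occurs. By dominated convergence, the expected measure of the points of $\mathcal R_l$ that are not good tends to zero.

For given $n$, the integer $j=\lfloor\lambda_n(y)\rfloor-1$ takes a bounded number of values on $\mathcal R_l$. For each of them, $2^{3j/2}$ is of order $nT_n$. Fix one such value. At a good point with this value of $j$, the interval $I_n(y)$ has length $O(2^{-j/2})$ and is centred at

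$$U(k)=\bar V_n+\sum_{i>j}\sum_t\mu(i,t)\,S(Y(i,t),T_n)\,\psi_{i,t}(k),\qquad k=\lfloor ny\rfloor.$$

The function $U$ is constant on each arc between consecutive points of $A+2^j\mathbb Z$. There are at most $Mn2^{-j}$ such arcs. In the variable $y$, each has length at most $h_j$, which is less than $1/l$ for large $n$.

Suppose that two good points $y,y'\in\mathcal R_l$ with this value of $j$ lie in the same arc and are both covered. Then

$$|y-y'|\le l\,|f(y)-f(y')|=O(2^{-j/2}).$$

The covered good points thus have measure $O(Mn2^{-3j/2})=O(M/T_n)$. This tends to zero if $M=o(\sqrt{\log n})$.

For $A=\{0,\dots,M-1\}$, discard all $y$ with $\lfloor ny\rfloor\in A+2^j\mathbb Z$. They have measure at most $M2^{-j}$, which tends to zero because $2^j$ is of order $n^{2/3}(\log n)^{1/3}$. Only $n2^{-j}$ arcs remain, and the preceding bound becomes $O(1/T_n)$. This proves Theorem 1.5(b). ∎

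## A Remaining Proofs

### A.1 Proof of Lemma 3.1

Put

$$Q_j(\zeta)=1_{\{|\zeta|\le2^j\pi\}}\prod_{i=1}^j|H(2^{-i}\zeta)|^2.$$

These functions converge pointwise to $|\hat\phi|^2$. They and their limit all have integral $2\pi$, because $\phi_j$ and $\phi$ have unit norm. By Scheffé's lemma they converge in $L^1(\mathbb R)$.

Let $\theta\in(0,1]$, and let $d$ be an integer with $|d|\le\theta2^j$. By (2.1), Parseval's identity and the substitution $\xi=2^{1-j}\zeta$,

$$\|\psi_j-\psi_j(\cdot-d)\|^2\le\eta(\theta)^2:=\frac4\pi\sup_{i\ge0}\int_{\mathbb R}\min\{1,\theta^2\zeta^2\}\,Q_i(\zeta)\,d\zeta.$$

The $L^1$-convergence implies that $\eta(\theta)\to0$ as $\theta\to0$. Periodization increases the norm of this difference by at most the factor $\sqrt{L+1}$.

At each scale select every $\lceil\theta2^j\rceil$-th relevant location. This selects at most $J(L/\theta+1)$ pairs. Each of the at most $2Ln$ relevant pairs lies within $\theta2^j$ of a selected pair of the same scale.

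The expected maximum magnitude of $q$ centred normal variables with variances at most $s^2$ is at most $s\sqrt{2\log(2q)}$. We apply this to the selected coefficients and to the differences. The expectation in Lemma 3.1 is then at most

$$\sigma\sqrt{2\log\bigl(2J(L/\theta+1)\bigr)}+\sigma\sqrt{L+1}\;\eta(\theta)\sqrt{2\log(4Ln)}.$$

Divide by $\sqrt{\log n}$, let $n\to\infty$, and then let $\theta\to0$. ∎

### A.2 Proof of Lemma 3.3

The argument follows the classical pattern of [18, 19], and its first step is a one-dimensional case of [8]. We include it because point samples require the supremum norm in the definition of $\beta$.

We use the decomposition theorem of Marcinkiewicz [19, Vol. II, Chapter XI, §4] in the following form.

> Suppose that a measurable function $f$ has an expansion (1.3), with $\deg p\le m$, at every point of a measurable set $E\subset(0,1)$ of positive measure. Then for every $\eta>0$ there are a compact set $F\subset E$ with $|E\setminus F|<\eta$, a compactly supported $g\in C^m(\mathbb R)$ and a constant $C$ such that $|f(x)-g(x)|\le C\operatorname{dist}(x,F)^m$ in a neighbourhood of almost every point of $F$.

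Write $\beta_g$ for the quantity $\beta$ formed with $g$ in place of $f$. It is subadditive in the function. So it suffices to prove square summability for $g$ and for $f-g$ at almost every $y\in F$. Below, $h=2^{-i}$ and $I=[y-h,y+h]$.

*The smooth part.* Write $g=\sum_{l\ge0}g_l$, where $\hat g_0$ is the restriction of $\hat g$ to $|\zeta|\le1$, and $\hat g_l$ is its restriction to $2^{l-1}<|\zeta|\le2^l$. The series converges uniformly. The numbers $c_l=\|g_l^{(m)}\|_2$ are square summable.

For $l\le i$, Taylor's formula gives $\beta_{g_l}(y,h)\le\int_I|g_l^{(m+1)}|$. Hence

$$\|\beta_{g_l}(\cdot,h)\|_2\le2h\,\|g_l^{(m+1)}\|_2\le2\cdot2^{l-i}c_l.$$

For $l>i$, we integrate the inequality

$$\sup_Ig_l^2\le\frac1{2h}\int_Ig_l^2+2\int_I|g_lg_l'|$$

over $y$. Using $\|g_l'\|_2\le2^l\|g_l\|_2$ and $\|g_l\|_2\le2^{-(l-1)m}c_l$, we obtain

$$\|\beta_{g_l}(\cdot,h)\|_2\le C\,2^{-(l-i)(m-1/2)}c_l.$$

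Altogether $\|\beta_g(\cdot,2^{-i})\|_2\le C\sum_l2^{-|l-i|/2}c_l$. By Young's inequality, $\sum_i\beta_g(y,2^{-i})^2$ is integrable in $y$, and hence finite almost everywhere.

*The remainder.* Put $D(x)=\operatorname{dist}(x,F)$ and let $y\in F$. The function $D$ is 1-Lipschitz and at most $h$ on $I$. Therefore

$$\Bigl(\sup_ID\Bigr)^2\le\int_{y-2h}^{y+2h}D(x)\,dx.$$

For almost every $y\in F$ and all small $h$, it follows that

$$\beta_{f-g}(y,h)^2\le C\Bigl(\frac{\sup_ID}{h}\Bigr)^{2m}\le\frac{C}{h^2}\int_{y-2h}^{y+2h}D(x)\,dx.$$

Summing over all small dyadic $h$ bounds the series by a multiple of

$$\int_{-1}^2\frac{D(x)}{|x-y|^2}\,dx.$$

Since $\int_F|x-y|^{-2}dy\le2/D(x)$ for $x\notin F$, this expression is integrable over $y\in F$. It is therefore finite almost everywhere on $F$. Letting $\eta\to0$ completes the proof. ∎
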